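# Divide and profit: Bertrand duopoly with group prices and unequal network effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical firms sell to two groups of consumers who care only about prices and positive network effects. Everybody buys, and each firm sets one bounded, possibly random, price per group. Let $\alpha\ge\beta$ be the two cross-group effects. When groups choose as blocks, a zero-profit equilibrium exists if, and only if, $\alpha=\beta$. When they also coordinate by risk dominance and $\alpha>\beta$, *every* equilibrium gives *each* firm at least a constant times $(\alpha-\beta)^2/\alpha$. We construct an equilibrium showing that this order is sharp. When $\alpha$ is large enough relative to the other network effects, no assumption on coordination is needed: both firms profit in every subgame-perfect equilibrium.

## 1 Introduction

A model escapes the Bertrand paradox in a weak sense if some equilibrium is profitable, and in a strong sense if all are. Product differentiation delivers the strong sense. The published escapes we know of that use only positive network effects are of the weak kind (Banerji and Dutta, 2009; Ambrus and Argenziano, 2009; Soeiro and Pinto, 2021, 2023). They exhibit consumer expectations that support profits.

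Can network effects alone *force* profits? In this note we show that they can, in a covered duopoly with two groups and a price for each group. What is needed is that one group values the other more than it is valued in return.

### 1.1 Motivation

Soeiro and Pinto (2023) show that two groups can generate downward-sloping demand and an equilibrium in which both firms profit. Their demand follows consumer equilibria in which both groups split between the firms.

Two difficulties remain. First, the split is unstable: shifting consumers along a nonnegative eigenvector for the leading eigenvalue of the interaction matrix makes others want to follow. Second, the paradox is still an equilibrium. When each firm has a single price, it is always a consumer equilibrium for everybody to buy from the cheaper firm, and this selection supports zero prices.

The second difficulty arises for every structure of positive network effects. To remove the paradox, then, we must change the pricing instrument. The smallest change is to let firms charge the two groups different prices, as platforms do. Without network effects, such discrimination yields no profit when willingness to pay is bounded (Xu, Zhang and Zhao, 2026).

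### 1.2 Caillaud and Jullien's solution

Group prices allow *divide-and-conquer*: subsidize one group, and recover the subsidy from the group that follows it. Caillaud and Jullien (2003) show that this makes the market for identical, exclusive intermediaries contestable. One firm serves everybody and earns nothing.

Jullien (2011) studies these strategies for general asymmetric effects, with firms moving in sequence. Aoyagi (2018) studies them on graphs and shows that they can upset marginal-cost pricing. Chan (2021) studies them when consumers maximize a potential. With enough differentiation, Armstrong (2006) finds that each cross-group effect lowers profit. The usual lesson is that network effects and group prices together make competition fiercer.

### 1.3 Limitations and total coverage

In Caillaud and Jullien's model the product is worthless without the other group, which limits what can be recovered from the group that follows. In a covered market this limit disappears.

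**Illustrative example 1.** Group 1 gains $\alpha$ from being with group 2, and group 2 gains $\beta<\alpha$ from being with group 1. A firm serves both, charging $x$ to group 2 and $y$ to group 1. Its rival can attract group 2 at just under $x-\beta$, and then group 1 at just under $y+\alpha$. It takes the whole market at a total price that is *higher* by almost $\alpha-\beta$.

This deviation is known from the works above. It does not settle what firms earn, because it requires knowing the rival's prices. Against random prices, a firm may pay the subsidy and fail to attract the other group. Profits might be competed away through such failures.

### 1.4 A different approach

We study all equilibria, including mixed and asymmetric ones. For two firms, two groups, bounded prices and total coverage, we prove the following.

- If groups choose as blocks, a zero-profit equilibrium exists exactly when $\alpha=\beta$ (Theorem 1).
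- Under risk dominance and $\alpha>\beta$, each firm earns at least $(\alpha-\beta)^2/(1000\alpha)$ in every equilibrium (Theorem 2). This is the main result.
- Under the same assumptions an equilibrium exists, and its profit has that order (Theorem 3).
- If $\alpha$ sufficiently dominates the other effects, both firms profit however consumers coordinate (Theorem 4).

Section 2 contains the model and the results, and Section 3 discusses them. The longer proofs are in the appendices.

## 2 Main results

### 2.1 One price for each group

Consumers are as in Soeiro and Pinto (2023). There are two groups of unit mass, and $\sigma_i$ is the share of group $i$ that buys from firm $a$. The rest buy from firm $b$. A member of group $i$ obtains
$$v_i(a)=-p^a_i+\alpha_{i1}\sigma_1+\alpha_{i2}\sigma_2,\qquad v_i(b)=-p^b_i+\alpha_{i1}(1-\sigma_1)+\alpha_{i2}(1-\sigma_2),$$
where all $\alpha_{ik}\ge0$. Label the groups so that
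$$\alpha:=\alpha_{12}\ \ge\ \beta:=\alpha_{21}.$$
We call group 1 the *followers* and group 2 the *leaders*, although they move simultaneously.

An *offer* is a pair $p=(x,y)\in[-K,K]^2$, where $x$ is the leaders' price and $y$ the followers' price. Prices are net of cost, $K>0$, and $K\ge4\alpha$. Bounding prices excludes the profitable mixed equilibria that unbounded prices create even in Bertrand's own model (Baye and Morgan, 1999).

A *selection* assigns measurably to each pair of offers a consumer Nash equilibrium, or a lottery over such equilibria. An *equilibrium* is a subgame-perfect equilibrium: a selection, together with a mixed Nash equilibrium of the pricing game it induces. We write $p^j=(x^j,y^j)$ for the random offer of firm $j$, $u_j$ for its realized profit, and $\pi_j=\mathbb E\,u_j$.

In a **block selection**, no group splits and no group would gain by switching as a whole. For a firm offering $(x,y)$ against $(x',y')$, the admissible outcomes are
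$$
\begin{array}{lll}
\text{it serves both groups:} & x-x'\le\beta, & y-y'\le\alpha;\\
\text{it serves nobody:} & x-x'\ge-\beta, & y-y'\ge-\alpha;\\
\text{it serves the leaders only:} & x-x'\le-\beta, & y-y'\ge\alpha;\\
\text{it serves the followers only:} & x-x'\ge\beta, & y-y'\le-\alpha.
\end{array}\tag{1}
$$
At least one line always holds. Each line gives a consumer Nash equilibrium, because an individual who switches also loses $\alpha_{ii}$.

A block selection is **risk dominant** if the firm serves both groups only when
$$\alpha(x-x')+\beta(y-y')\le0,\tag{2}$$
and serves nobody only when the reverse weak inequality holds. Ties may be broken in any way. This is the criterion of Harsanyi and Selten (1988) for the $2\times2$ game between the groups. It is supported by global games (Carlsson and van Damme, 1993) and by potential maximization (Chan, 2021). With a single price per firm it gives the whole market to the cheaper firm, so it does not build in any market power.

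An offer *guarantees* its expected profit against the rival's equilibrium strategy when the worst admissible outcome is always selected. We use two properties of equilibrium.

- **(E1)** Almost every offer of firm $j$ earns $\pi_j$ in expectation.
- **(E2)** No offer guarantees firm $j$ more than $\pi_j$.

In particular $\pi_j\ge0$. Under a block selection, the offers $(v,0)$ and $(0,v)$ with $0\le v\le K$ give
$$\pi_j\ge v\,\mathbb P(x'>v+\beta),\qquad \pi_j\ge v\,\mathbb P(y'>v+\alpha),\tag{3}$$
where primes denote the rival's offer. Statements about a firm's offers are meant almost surely.

### 2.2 Results

Call an offer *sound* if $x+y\ge0$, so that it makes no loss when both groups accept it.

**Lemma 1.** *Let $\alpha>0$. In an equilibrium with a block selection, (i) an unsound offer almost surely serves no group at a negative price, and (ii) at least one firm makes only sound offers.*

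*Proof.* (i) Take an unsound offer that earns $\pi_j$. If $x,y\le0$, it never makes a gain, so it cannot make a loss with positive probability.

If $y>0>x$, it makes a loss whenever it serves the leaders. It gains only when it serves the followers alone, which requires $y'\ge y+\alpha$. Letting $v\uparrow y$ in (3) gives $\pi_j\ge y\,\mathbb P(y'\ge y+\alpha)$. Hence it serves the leaders with probability zero. The case $x>0>y$ is symmetric.

(ii) Otherwise two unsound offers meet with positive probability. By (i), neither serves both groups. So one of them, $(x,y)$, serves the leaders at $x\ge0$, and the other serves the followers at $y'\ge0$. By (1), $y\ge y'+\alpha>0$, so $(x,y)$ is sound, a contradiction. ∎

The next lemma shows that randomizing over sound offers cannot hold a rival to zero. The rival aims divide-and-conquer at the highest leader price in the support, which makes the attack riskless.

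**Lemma 2.** *Let $\alpha>\beta$. In an equilibrium with a block selection, a firm whose rival makes only sound offers has positive profit.*

*Proof.* Suppose its profit is zero. By (3), $x'\le\beta$ and $y'\le\alpha$. Let $\bar x$ be the essential supremum of $x'$. Soundness gives $\bar x\in[-\alpha,\beta]$ and $y'\ge-\bar x$. For $0<2\varepsilon<\alpha-\beta$, consider
$$x=\bar x-\beta-\varepsilon,\qquad y=\beta-\bar x+2\varepsilon .$$
Since $y-y'<\alpha$, this offer never serves the leaders alone. Since $y>0$ and $x+y=\varepsilon$, it never makes a loss. It serves both groups whenever $x'>\bar x-\varepsilon$, which has positive probability. This contradicts (E2). ∎

**Theorem 1.** *There is an equilibrium with a block selection in which both firms have zero profit if, and only if, $\alpha=\beta$.*

*Proof.* $(\Rightarrow)$ If $\alpha>\beta$, Lemmas 1 and 2 give one firm a positive profit.

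$(\Leftarrow)$ Let both firms offer $(0,0)$ and take a risk-dominant selection. By (1) and (2), a deviator serves a single group only at a nonpositive price, and serves both only if $x+y\le0$. ∎

Theorem 1 allows expectations that punish any deviator, and it yields only that some firm profits. Under risk dominance both do, by a definite amount.

**Theorem 2.** *Let $\alpha>\beta$. In every equilibrium with a risk-dominant selection,*
$$\min\{\pi_a,\pi_b\}\ \ge\ \frac{1}{1000}\,\frac{(\alpha-\beta)^2}{\alpha}.$$

The bound does not depend on $\alpha_{11}$, $\alpha_{22}$ or $K$. The proof is in Appendix A. If $b$ earns very little, then $a$ must almost always subsidize the leaders heavily and charge the followers at most about $\alpha$. To deter divide-and-conquer, $a$ must also make unsound offers, which $b$ must always outbid. This confines $b$'s offers enough for $a$ to secure a large profit, and accounting for that profit shows that $b$ makes a loss.

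The next result shows that equilibria exist and that only the constant in Theorem 2 can be improved.

**Theorem 3.** *Let $\alpha>\beta$. Every risk-dominant selection admits an equilibrium in which the firms use the same mixed strategy, with the following properties.*

1. *The followers' price has an atomless distribution on an interval of positive prices of length $2\alpha$.*
2. *The leaders receive a subsidy that increases with the followers' price.*
3. *Each firm earns $c\,(\alpha-\beta)^2/\alpha$, where $c$ depends only on $\beta/\alpha$, lies in $[1/36,\ 1-\ln2]$, and tends to $1-\ln 2$ as $\beta/\alpha\to1$.*

The construction, in Appendix B, combines two classical ones. Firms bid for the leaders as in a first-price auction (Vickrey, 1961), with their own follower price as their value. They disperse follower prices as in Shilony's (1977) model of attached customers, except that the auction decides to whom the customers are attached.

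Finally, on a set of interaction structures with nonempty interior, we can drop every restriction on consumers' coordination. Groups may split, stably or not.

**Theorem 4.** *There is $\eta>0$, depending only on $K/\alpha$, with the following property. If $\alpha>0$ and $\alpha_{11},\alpha_{21},\alpha_{22}\le\eta\alpha$, then in every equilibrium, with any selection, each firm earns at least $\eta\alpha$.*

The proof, in Appendix C, uses compactness and gives no value for $\eta$. We may take $\eta<1$, and then these games have equilibria by Theorem 3.

## 3 Discussion

Why does competition not dissipate the gain from divide-and-conquer? Under risk dominance, consumers compare offers by the index $\alpha x+\beta y$, while firms collect $x+y$. When $\alpha>\beta$, a firm can raise its total price without looking worse, by charging followers more and leaders less. It is stopped only by the risk of winning the leaders alone.

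This suggests a reading of the square in Theorem 2. Put $\alpha=1$ and $\theta=1-\beta$. A successful attack gains about $\theta$ and a failed one loses about $1$. Offers that make attacks fail must therefore have probability of order $\theta$. Those offers can afford only small subsidies, so they can be beaten with a margin of order $\theta$. The product is $\theta^2$.

Coverage is what separates our conclusion from that of Caillaud and Jullien, and we can locate the boundary. Let $\alpha_{11}=\alpha_{22}=0$, add a stand-alone value $U>0$ to both products, and let consumers abstain for a payoff of zero. A block selection now assigns each group one of three options, from which it would not gain by moving.

**Proposition 1.** *In this variant, a zero-profit equilibrium with a block selection exists if, and only if, $\alpha=\beta$ or $U\le\beta$.*

*Proof.* $(\Rightarrow)$ Let $\alpha>\beta$ and $U>\beta$, and suppose both profits are zero. Inequalities (3) still hold for $v<U$, so all offers have $x\le\beta$ and $y\le\alpha$. Leaders then strictly prefer buying to abstaining, and followers strictly prefer joining them to abstaining. Thus (1) applies on the equilibrium path.

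By (1), a firm serving a single group charges it at most zero. So unsound offers never gain, which gives Lemma 1(i), and (ii) follows as before. The offer in Lemma 2 has $x<0$ and $y\le\alpha+\beta+2\varepsilon<\alpha+U$ for small $\varepsilon$. Nobody abstains when it is made, so it is profitable, a contradiction.

$(\Leftarrow)$ Let both firms offer $(-s,s)$, with $s=0$ if $\alpha=\beta$ and $s=\alpha$ otherwise, and let everybody buy from $a$. After a deviation to $(x,y)$, send everybody to the other firm if this is admissible. Otherwise choose any admissible outcome. One exists because the game between the groups has a weighted potential.

In the latter case $x<-s-\beta$ or $y<s-\alpha$. If $x<-s-\beta$, the deviator serves the leaders, and the followers join only if $y\le\alpha+\min\{s,U\}\le s+\beta$. If $y<s-\alpha$, it serves the followers, and the leaders join only if $x\le\beta-s$. Either way it makes a loss. ∎

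**Remark 1.** Duopoly also matters. Take three firms, total coverage and $\beta>0$. Let consumers minimize $x/\beta+y/\alpha+\mathbf 1\{\text{the groups are separated}\}$, where $x$ and $y$ are the prices they pay. This is the potential behind (2). Let one firm offer $(-\alpha,\alpha)$ and serve everybody, and let the other two offer $(\beta-\alpha,0)$.

Any deviator still faces the latter offer. It can sell to one group only at a nonpositive price. It can sell to both only if $y\le\alpha$ and $\alpha x+\beta y\le\alpha(\beta-\alpha)$, which imply $x+y\le0$. So three firms restore a zero-profit equilibrium.

### 3.1 Illustrative example 2 (Numeric)

Take
$$M_\alpha=\begin{pmatrix}0&4\\1&0\end{pmatrix},$$
the starting point of the numerical example in Soeiro and Pinto (2023). In their terminology both groups are centrifugal, and they add a large within-group effect to obtain a profitable equilibrium with single prices.

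With group prices no such addition is needed. Here $(\alpha-\beta)^2/\alpha=9/4$, and under risk dominance both firms profit in every equilibrium. In the equilibrium of Theorem 3, each earns between $1/16$ and $0.70$. An approximate integration of system (B1), on which no proof relies, gives a profit near $0.45$. Follower prices run from about $0.6$ to $8.6$, and leader subsidies from about $0.6$ to $5.7$.

## 4 Concluding remark

Soeiro and Pinto (2023) propose treating network effects as the primitive of price competition. In a covered duopoly with two separately priced groups and risk-dominant coordination, that primitive already implies positive profits whenever the cross-group effects differ. We have not shown that the equilibrium of Theorem 3 is unique, nor that its order of profit bounds all equilibria from above. These questions, and the case of three or more separately priced groups, remain open.

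## Appendix A. Proof of Theorem 2

Scale prices so that $\alpha=1$, and put $\theta=1-\beta\in(0,1]$. Define the *bid* $z$ of an offer by
$$x=-\theta z-\beta y,\qquad\text{so that}\qquad x+y=\theta(y-z).$$
We write the offer as $[z,y]$. It is sound exactly when $z\le y$. By (2), it serves both groups only if $z\ge z'$, and nobody only if $z\le z'$.

Let $0\le z\le y\le4$. The offer $[z,y]$ earns $\theta(y-z)$ from both groups, at least that from the followers alone, and $\theta(y-z)-y$ from the leaders alone. The last outcome requires $y'\le y-1$. By (E2),
$$\pi_j\ge\theta(y-z)\,\mathbb P(z'<z)-y\,\mathbb P(y'\le y-1).\tag{A1}$$

**Step 1: follower prices are nonnegative.** Let $m$ be the smaller of the essential infima of $y^a$ and $y^b$, and suppose $m<0$. Some firm, say $b$, makes offers with $y<\min\{0,m+1\}$ with positive probability. These offers never serve the leaders alone. We claim that they serve nobody.

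For unsound offers this follows from Lemma 1(i). For a sound offer $[z,y]$ we have $x>0$. Compare it with $[z+\delta/2,\,y+\delta]$, where $\delta>0$ and $y+\delta<\min\{0,m+1\}$. The new offer is feasible, has a lower leader price, and never serves the leaders alone.

- If the old offer serves both groups, then $z\ge z'$ and $x-x'\le\beta$. The new one must serve both, and it earns $\theta\delta/2$ more.
- If the old offer serves the followers alone, it earns $y<0$. The new one earns at least $y+\delta$.
- If the old offer serves nobody, then $y-y'\ge-1$. The new one cannot serve the followers alone, so it earns at least zero.

By (E1) and (E2), the claim follows. Hence $\pi_b=0$, and almost every offer of $a$ serves both groups with positive probability. By Lemma 1(i), $a$ makes only sound offers. This contradicts Lemma 2.

So $y^a,y^b\ge0$. Consequently, unsound offers have $x<0$ and do not serve the leaders.

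**Step 2: the offers of $a$.** Suppose from now on that $\pi:=\pi_b<\theta^2/1000$. Let $H=\{y^a>1.05\}$. From (3) with $v=0.05$, and from (A1) with $z=0.95$ and $y\uparrow1$,
$$\mathbb P(H)\le20\pi<0.02,\qquad \mathbb P(z^a<0.95)\le20\pi/\theta<0.02\,\theta.\tag{A2}$$
Moreover, for every $y\in[0,K]$,
$$y\,\mathbb P(H,\ y^a\ge y-1)\le41\pi.\tag{A3}$$
For $y\le2.05$ this follows from (A2). For $y>2.05$, (3) bounds the left side by $y\pi/(y-2)\le41\pi$.

We claim that $a$ makes unsound offers with $z^a\ge0.95$ with positive probability. Otherwise $z^a\ge0.95$ implies $y^a\ge z^a$. Then (A2) gives $\mathbb P(y^a\le0.9)<0.02\theta$ and $\mathbb P(z^a<1.1)>0.98$. Applying (A1) to $[1.1,\,1.9]$ gives $\pi>\theta/2$, a contradiction.

**Step 3: the follower prices of $b$.** By Lemma 1(ii), $b$ makes only sound offers. Each of them serves the leaders against the unsound offers just found. If it serves both groups, then $y^b\ge z^b\ge0.95$. If it serves the leaders alone, then $y^b\ge1$ and $x^b\le x^a<0$. In both cases
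$$x^b<0,\qquad y^b\ge0.95 .$$

Let $T=\{z^a\ge0.95,\ y^a\le1.05\}$, so $\mathbb P(T)>0.96$. Offers in $T$ have $x^a<0$ and earn at most $1.05$. Hence $\pi_a\le1.05$. If $\ell$ is the essential infimum of $y^b$, then (3) gives $\pi_a\ge\ell-1$. Therefore
$$0.95\le\ell\le2.05 .$$

Put $Z=\max\{\ell,1.05\}\le\ell+0.1$. We claim that
$$\text{outside }H,\quad y^a>\ell-1\ \text{ implies }\ z^a\le Z.\tag{A4}$$
For a sound offer, $z^a\le y^a\le1.05$. An unsound offer with $y^a>\ell-1$ meets offers with $y^b<\min\{y^a+1,\ell+\varepsilon\}$ with positive probability, for every $\varepsilon>0$. These serve the leaders and cannot serve them alone, so they serve both groups. Thus $z^a\le z^b\le y^b<\ell+\varepsilon$, which proves (A4).

**Step 4: the bids of $b$.** Consider an offer $[z,y]$ of $b$ with $z>Z$. Soundness gives $y\ge z>\ell$ and $-y\le x\le-z<-1$.

Outside $H$ this offer serves the leaders. Against unsound offers, this is Step 1. Against sound offers, it holds because $z^a\le y^a\le1.05<z\le y$. Write $\rho=\mathbb P(H^c,\ y^a\ge y-1)$. By (E1) and (A3),
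$$\pi\le x\,(1-\mathbb P(H))+y\rho+41\pi.\tag{A5}$$
If $y>2.05$, then $\rho=0$ and the right side is negative. So $y\le2.05$.

Now consider $[Z+\varepsilon,\,y-\varepsilon]$. By (A4), it serves the followers on the event defining $\rho$. Its leader price is negative and tends to $x+\theta(z-Z)$ as $\varepsilon\downarrow0$. By (E2),
$$\pi\ge x+\theta(z-Z)+y\rho .$$
Comparing with (A5) gives $\theta(z-Z)\le2.05\,\mathbb P(H)+41\pi\le82\pi$.

It follows that all bids of $b$ satisfy $z^b<Z+0.1\le\ell+0.2$. Apply (A1) to firm $a$, with $z=\ell+0.2$ and $y\uparrow\ell+1$:
$$\pi_a\ge0.8\,\theta.\tag{A6}$$

**Step 5: accounting.** On $T$, firm $a$ cannot serve the leaders alone, since that requires $y^b\le0.05$. Three outcomes remain.

- Firm $a$ serves both groups. Then $u_a\le0.1\theta$ and $u_b=0$.
- Firm $b$ serves both groups. Then $z^b\ge z^a$ and $y^b\le y^a+1$, so $u_b\le1.1\theta$ and $u_a=0$.
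- Firm $a$ serves the followers alone. Then $u_a\le1.05$, and $u_a+u_b\le y^a+x^a-\beta\le1.1\theta-1$.

Let $q$ be the probability of the third outcome given $T$. By (E1) and (A6),
$$0.8\theta\le\mathbb E[u_a\mid T]\le0.1\theta+1.05q,$$
so $q\ge2\theta/3$. Also $\mathbb E[u_a+u_b\mid T]\le1.1\theta-q$. Hence $\mathbb E[u_b\mid T]<-\theta/3$, and $T$ contributes less than $-0.32\theta$ to $\pi$.

Since $x^b<0$, the event $H$ contributes at most $41\pi<0.041\theta$, by (A3). Outside $T\cup H$ we have $z^a<0.95$ and $u_b\le2.05$, so this event contributes at most $0.041\theta$, by (A2). Therefore $\pi<0$, a contradiction. The same argument applies with the firms exchanged. ∎

## Appendix B. Proof of Theorem 3

We keep the normalization and the notation $[z,y]$ of Appendix A.

### B.1 The distribution

For $L\in(0,1]$, consider on $[L,L+1]$ the linear problem
$$u'(s)=-\frac{\theta\,w(s)}{s+1},\qquad w'(s)=\theta\Big(1-\frac{u(s)}{s}\Big),\qquad w(L)=u(L+1)=0.\tag{B1}$$
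A solution of the homogeneous problem has $(uw)'=-\theta\big(w^2/(s+1)+u^2/s\big)$, and $uw$ vanishes at both ends. So it is zero. Hence (B1) has a unique solution, which depends continuously on $L$. Put $\pi(L)=u(L)$ and $\tau=s-L$.

If $\pi(L)>0$, then $w\le\theta\tau$ up to the first zero of $u$. Thus, for all $L$,
$$\pi(L)\le\theta^2\int_0^1\frac{\tau\,d\tau}{1+\tau}=\theta^2(1-\ln2)<\tfrac13.\tag{B2}$$

Suppose $\pi(L)\le L$. The function $k=s-u$ satisfies $k'=1+\theta w/(s+1)$, $w'=\theta k/s$ and $k(L)\ge0$. So $k$ and $w$ are positive on $(L,L+1]$. Then $u$ decreases strictly to $0$, and
$$\frac{\tau}{L+\tau}\le1-\frac us\le1.\tag{B3}$$
This gives $\theta\tau^2/4\le w\le\theta\tau$, and therefore
$$\pi(L)=\theta\int_L^{L+1}\frac{w(s)}{s+1}\,ds\ge\frac{\theta^2}{36}.\tag{B4}$$

In particular $\pi(L)>L$ for $L<\theta^2/36$, while $\pi(1)<1$. Let $L_0<1$ be the largest solution of $\pi(L)=L$. The continuous function
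$$\varphi(L)=1-\frac{\pi(L)}{L}-\frac{w(L+1)}{L+2}$$
is negative at $L_0$ and exceeds $1/3$ at $1$. Fix a zero $L\in(L_0,1)$ of $\varphi$, and write $\pi=\pi(L)$, so $\pi<L$. Define
$$F(s)=\frac{w(s)}{s+1},\qquad F(s+1)=1-\frac{u(s)}{s},\qquad s\in[L,L+1].$$
The two formulas agree at $L+1$ because $\varphi(L)=0$. The second is strictly increasing. So is the first, because $w$ is convex and increasing with $w(L)=0$. Thus $F$ is a continuous distribution function with support $[L,L+2]$.

Let $Y\sim F$, $G(y)=\mathbb E(y-Y)^+$ and $\zeta(y)=\mathbb E[Y\mid Y\le y]$, with $\zeta(L)=L$. **The strategy is to offer $[\zeta(Y),Y]$.** The function $\zeta$ is continuous and strictly increasing on the support. So the subsidy $\theta\zeta(Y)+\beta Y$ is positive and increasing in $Y$.

### B.2 Two inequalities

Define
$$S(y)=y\,[1-F(y+1)],\qquad V(y)=\theta G(y)+y\,[1-F(y+1)-F(y-1)].$$

**Claim.** *$S\le\pi$ everywhere, $V\le\pi$ on $(-\infty,L+3]$, and $V=\pi$ on $[L,L+2]$.*

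*Proof.* Since $G'=F$, (B1) gives $\theta G(s)=\pi-u(s)$ and $\theta G(s+1)=\pi+w(s)$ for $s\in[L,L+1]$. Substituting gives $V(s)=V(s+1)=\pi$ and $S(s)=u(s)\le\pi$. Above $L+1$, $S=0$.

Below $L$ we have $V=S$, and $S\le0$ for $y\le0$. On $[1,L+1]$, both $F$ and $F'$ are at most $1/2$, because $0\le w\le 1$ and $w'\le1$. So $S'(y)\ge1-\frac12-\frac y2\ge0$ on $[0,L]$, and $S\le S(L)=\pi$ there.

On $[L+2,L+3]$,
$$V(y)=-\theta\,\mathbb EY-\beta y+\frac{y}{y-2}\,u(y-2),$$
which is nonincreasing. ∎

### B.3 No deviation is profitable

Fix any offer $(x,y)$. For $v\in[L,L+2]$, let $n(v)$ be the point of $[v-1,v+1]$ nearest to $y$, and put
$$h(v)=-\theta\zeta(v)-\beta\,n(v).$$
Apply (1) and (2) against $[\zeta(v),v]$ in the three cases $|y-v|<1$, $y>v+1$ and $y<v-1$. In each case, the offer serves the leaders if $x<h(v)$ and does not if $x>h(v)$. The followers go with the leaders in the first case, and to the firm with the lower follower price in the other two.

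The function $h$ is continuous and strictly decreasing. So ties have probability zero, and the offer serves the leaders exactly when $Y<r$, for some $r\in[L,L+2]$. If $r>L$, then $x\le h(r)$. The expected profit is
$$\Pi=xF(r)+y\Big[1-F(y+1)+\big(F(\min\{r,y+1\})-F(y-1)\big)^+\Big].$$

*Case $r=L$ or $r<y-1$.* Here $xF(r)\le0$, so $\Pi\le S(y)\le\pi$.

*Case $r>L$ and $|y-r|\le1$.* Using $x\le-\theta\zeta(r)-\beta y$,
$$\Pi\le\theta\int_L^r(y-v)\,dF(v)+y\,[1-F(y+1)-F(y-1)]\le V(y)\le\pi .$$
For the offers $[\zeta(y),y]$ with $y\in(L,L+2]$, we have $r=y$ and equality throughout.

*Case $r>L$ and $y<r-1$.* The followers are always served, so
$$\Pi\le-\big(\theta\zeta(r)+\beta(r-1)\big)F(r)+(r-1).$$
This is the first bound of the previous case evaluated at $y=r-1$, so it is at most $\pi$.

The strategy is therefore a best response to itself, with profit $\pi$. The bounds on $c=\pi/\theta^2$ are (B2) and (B4). Finally, $\varphi(L)=0$ gives $L\le2\pi$, so $L\to0$ as $\theta\to0$. By (B3), $w/\theta\to\tau$, and the integral in (B4) gives $c\to1-\ln2$. ∎

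## Appendix C. Proof of Theorem 4

Scale prices so that $\alpha=1$, and fix $K$. If the theorem fails, there are games with $\alpha_{11},\alpha_{21},\alpha_{22}\le1/n$ and equilibria in which one firm, say $b$, earns less than $1/n$.

### C.1 Passing to the limit

The argument follows the idea of Simon and Zame (1990). Consider the limit game, in which $\alpha_{12}=1$ and all other effects vanish. Let $N_\delta(p^a,p^b)$ be the set of $\boldsymbol\sigma$ at which no positive share of a group could gain more than $\delta$ by individual switching in that game. This correspondence has a closed graph in $(\delta,p^a,p^b,\boldsymbol\sigma)$. Every consumer equilibrium of the $n$-th game lies in $N_{2/n}$.

Along a subsequence, the joint law of $(p^a,p^b,\boldsymbol\sigma)$ converges weakly. In the limit, the offers are independent, $\boldsymbol\sigma\in N_0$, $\pi_a\ge0$ and $\pi_b=0$.

Property (E1) persists, because $\mathbb E[f(p^j)(u_j-\pi_j)]=0$ passes to the limit for continuous $f$. The worst profit of a fixed offer over $N_\delta$ is bounded, and it is lower semicontinuous in $\delta$ and the rival's offer jointly. By the portmanteau theorem, (E2) also persists, with $N_0$ as the set of admissible outcomes.

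In $N_0$, the leaders pay the lower leader price. A firm serves all followers if $y-y'<-1$, or if $x<x'$ and $y-y'<1$. We show that $\pi_b=0$ is impossible.

### C.2 The offers of $a$

The offers $(\varepsilon,0)$ and $(0,\varepsilon)$ show that $x^a\le0$ and $y^a\le1$. So no firm gains from the leaders.

An offer with $y<0$ then never makes a gain. If a firm uses such offers, its profit is zero and they serve no followers. Hence at most one firm uses them. If that firm is $a$, then $\pi_a=0$ and we exchange the names of the firms. We may thus assume $0\le y^a\le1$. Let $\lambda$ be the essential infimum of $y^a$. By (E1), $\pi_a\le\lambda$.

For offers with $y\ge1$, put
$$g(x,y)=\mathbb E\Big[\big(x+y\,\mathbf 1\{y^a\ge y-1\}\big)\,\mathbf 1\{x^a\ge x\}\Big].$$
Then $g\le0$. For $x\le-2$, the integrand is nonpositive. For $x>-2$, the offer $(x-\varepsilon,y-\varepsilon)$ guarantees $b$ at least $g(x,y)-o(1)$. Taking $y=1+\lambda$ gives
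$$x^a\le-1-\lambda.\tag{C1}$$

### C.3 The case $\lambda=0$

Here $\pi_a=0$, so $y^b\le1$ as well. Followers pay at most $1$, and by (C1) leaders pay at most $-1$. Total profit has mean zero, so $\min\{x^a,x^b\}=-1$ and $\max\{y^a,y^b\}=1$ almost surely.

By independence, one firm always sets $y=1$, and it always sets $x\ge-1$. Its rival guarantees $1-2\varepsilon$ with the offer $(-1-\varepsilon,\,2-\varepsilon)$, a contradiction.

### C.4 The case $\lambda>0$

Let $B$ be the event that $y^b<1$ or $x^b>x^a$. On $B$ the followers pay at most $1$, so $u_a+u_b\le-\lambda$ by (C1). Outside $B$ we have $y^b\ge y^a$, and
$$u_a+u_b\le x^b+y^b\,\mathbf 1\{y^a\ge y^b-1\}+y^a\,\mathbf 1\{y^b>y^a+1\}.$$
The last term has expectation at most $\pi_a$, by (E2) applied to the offers $(0,y^a)$. Therefore
$$\pi_a=\mathbb E[u_a+u_b]\le-\lambda\,\mathbb P(B)+\mathbb E\big[g(p^b)\,\mathbf 1\{y^b\ge1\}\big]+\pi_a .$$
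It follows that $\mathbb P(B)=0$ and $g(p^b)=0$.

Let $\xi$ be the essential infimum of $x^a$. By independence, $x^b\le\xi$. So almost every offer $(x,y)$ of $b$ satisfies
$$0=g(x,y)=x+y\,\mathbb P(y^a\ge y-1),\qquad 0\ge g(\xi,y)=\xi-x .$$
Hence $x^b=\xi$, $y^b\ge-\xi$ and $\xi\ge-2$.

Firm $a$ now guarantees $1-2\varepsilon$ with the offer $(\xi-\varepsilon,\,1-\xi-\varepsilon)$. So $1\le\pi_a\le\lambda$, and (C1) gives $x^a\le-2$. Followers never pay more than $y^a+1\le2$. Total profit is therefore at most zero, which contradicts $\pi_a\ge1$. ∎
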